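# Trading Labeled for Unlabeled Examples in Polynomial Time when the Model is Imperfect

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled examples can identify a mixture model, after which a few labels name its components. When the components are Gaussians with an unknown covariance, identification appears to be computationally hard unless the unlabeled sample is much larger than the dimension. Labels then have a second use, which is to make the computation feasible. We ask what this use is worth when the model is only approximately true.

We consider distributions in $\mathbb R^d$ within total variation $\epsilon$ of two Gaussian classes. The classes have constant separation, an unknown well-conditioned common covariance, and a known mixing parameter $t\in[1/3,2/3]$. For $t=1/2$ and $\sqrt d\le l\le d$ labeled examples, we find that the number of unlabeled examples needed is, up to logarithmic factors,
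$$\frac{d^3}{l^2}+\epsilon\,\frac{d^5}{l^4}.$$
A smaller threshold, which we also determine, applies when $|t-1/2|$ is well above $\epsilon^{1/4}$.

The upper bounds come from a polynomial-time algorithm that allows any form of imperfection, provided $\epsilon\le1/\mathrm{polylog}(d)$ and $l\ge\sqrt d\,\mathrm{polylog}(d)$. The lower bounds hold for low-degree polynomial predictors. The two match up to logarithmic factors, except when $|t-1/2|$ is within a polylogarithmic factor of $\epsilon^{1/4}$.

## 1 Introduction

The classical theory of semi-supervised learning gives the two kinds of examples separate jobs. In an identifiable mixture model, unlabeled examples locate the decision regions and labeled examples name them [5, 20]. Sinha and Belkin [22] asked how this picture changes when the true class densities are perturbations of the model densities. In their account, the error falls quickly to the order of the perturbation, and unlabeled examples stop helping once the parameters are known to that order.

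That analysis uses Gaussians with identity covariance, for which the class means are visible in the second moments of the unlabeled data. With an unknown covariance, second moments may reveal nothing. Efficient methods then turn to higher moments, and a small imperfection can change higher moments by a large amount. This suggests a question. *How many unlabeled examples does a label save an efficient learner, and how does the answer depend on the imperfection?*

Several lines of work come close. For the exact spherical model, Ţifrea et al. [23] show that combining the two samples does not improve on the better of the two separate minimax rates. Azar and Nadler [2] find a computational benefit from combining them in an exact sparse model. Labels and other side information have long been used to start tensor methods [1, 19]. Robust algorithms for non-spherical mixtures [3, 7, 15] tolerate imperfection, but use no labels and a polynomially large sample. To our knowledge, the trade-off between labeled and unlabeled examples under imperfection has not been determined.

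In this paper we determine it for two Gaussian classes with an unknown, well-conditioned covariance, with low-degree polynomials as the model for lower bounds. For balanced classes, doubling the number of labels divides the required unlabeled sample by about $4$ when $\epsilon\ll(l/d)^2$, and by about $16$ when $\epsilon\gg(l/d)^2$. Imperfection therefore changes the exponent of the trade-off.

Section 2 gives the model and the results. Section 3 describes the four resulting regimes. Sections 4 and 5 contain the proofs.

## 2 Computational Value of Labeled and Unlabeled Examples

We first recall what is known without labels. For two exact, well-separated, equiprobable Gaussians with unknown covariance, Davis, Díaz and Wang [6] show that about $d$ examples suffice statistically. Their efficient algorithm uses about $d^2$, and there is evidence that this is necessary [6, 17]. Under contamination, even estimating a covariance in spectral norm appears to require $\epsilon^2d^2$ examples in polynomial time [8, 11]. Our sample sizes can be far smaller than this, so our learner cannot begin by estimating the covariance.

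We now describe the model. The label is $Y\in\{-1,1\}$, with mixing parameter $t\in[1/3,2/3]$. Write
$$\gamma=|t-1/2|,\qquad S=\frac{Y-(2t-1)}{2\sqrt{t(1-t)}}.$$
Under the model $S$ has mean $0$ and variance $1$. Its cumulants satisfy $|\kappa_3(S)|\asymp\gamma$ and $\kappa_4(S)\in[-2,-3/2]$.

Fix a constant $K\ge4$. A **model distribution** $F$ is the law of $(X,Y)$, where $\Pr(Y=1)=t$ and
$$X=\theta_0+S\theta+N(0,\Sigma),\qquad I/K\preceq\Sigma\preceq I,\qquad 1/K\le|\theta|^2\le1 .$$
The true distribution $P$ is **$\epsilon$-imperfect** if $\mathrm{TV}(P,F)\le\epsilon$ for some such $F$. We use total variation in place of the Sobolev norm of [22], and assume no smoothness.

The learner knows $t,K,\epsilon$, but not $\theta_0,\theta,\Sigma$. It receives $l$ labeled and $u$ unlabeled independent examples from $P$. Its excess error under $P$ is $P_{error}-P_{Bayes}$.

With $r=l/d$, the thresholds for balanced and unbalanced classes are
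$$u_B=\frac d{r^2}+\frac{\epsilon d}{r^4},\qquad u_U=\frac d{\gamma^2r+r^2}+\frac{\epsilon^{2/3}d}{\gamma^{8/3}r^2}.$$

### 2.1 Upper Bound: Imperfect Model, Polynomial Time

An average of $SX$ over a batch of labeled examples is a very noisy estimate of $\theta$. We call it a *hint*. Contracting a cumulant tensor of the unlabeled data with independent hints gives a $d\times d$ matrix, which is much cheaper to estimate than the tensor. The difficulty is that an arbitrary imperfection can both cancel the signal in this matrix and amplify the noise in the hints.

**Strategy 1:**

1. Trim the data until the covariances of the tensor powers $x^{\otimes k}$, $k\le5$, are controlled. This limits the amplification of noise.
2. Form hints, and discard points whose projections on them are too large.
3. Use the contracted cumulant of order six (four for unbalanced classes) to trim the part of the distribution that could cancel the signal.
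4. Recover the direction of $\theta$ from the contracted cumulant of order four (three for unbalanced classes).
5. Refine this direction and compute the linear discriminant.

**Theorem 2.1.** *There is an absolute constant $C$ such that the following holds as $d\to\infty$, with $\lambda=\log d$. Let $\epsilon\le\lambda^{-C}$ and $\lambda^C\sqrt d\le l\le d$. Suppose that either*

- *$u\ge\lambda^Cu_B$, or*
- *$\gamma\ge\lambda^C\epsilon^{1/4}$, $\gamma>0$ and $u\ge\lambda^Cu_U$.*

*Then Strategy 1 runs in polynomial time, and for every $\epsilon$-imperfect $P$, with probability $1-o(1)$,*
$$P_{error}-P_{Bayes}\le\lambda^{C/2}\Big(\epsilon+\frac du+\frac1l\Big)=o(1).$$

Running time is counted in arithmetic operations and spectral decompositions.

### 2.2 Lower Bound: Imperfect Model, Low Degree

Let $(X_0,S_0)$ be a test example. A *degree-$D$ predictor* is a polynomial $f$ of degree at most $D$ in the coordinates of all training points and of $X_0$. Its coefficients may depend arbitrarily on the training labels. Failure at polylogarithmic degree is standard evidence of computational hardness [21], although it does not rule out all efficient algorithms.

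**Theorem 2.2.** *There are absolute constants $c_0,c_1,C>0$ with the following property. Let $\epsilon\le c_1$, $\sqrt d\le l\le d$ and $D\ge2$. Put $u_c=u_B$ if $\gamma\le c_0\epsilon^{1/4}$, and $u_c=u_U$ otherwise. If $u+1\le D^{-C}u_c$, there is a prior on $\epsilon$-imperfect distributions under which every degree-$D$ predictor satisfies*
$$(\mathbb E[S_0f])^2\le D^C\,\frac ld\;\mathbb E[f^2].$$
*For each distribution in the prior, some linear function of $X_0$ has squared correlation at least $1/5$ with $S_0$.*

Take $D$ polylogarithmic and $l\le d/\mathrm{polylog}(d)$. Then the correlation with the test label tends to zero a polylogarithmic factor below $u_c$.

## 3 Discussion on different rates of exchange

The theorems divide the parameters into four regions. Logarithmic factors are suppressed in this section.

| Region | Conditions | Unlabeled examples needed |
|---|---|---|
| I | $\gamma^2\le r$, $\ \epsilon\le r^2$ | $d^3/l^2$ |
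| II | $\epsilon\ge r^2$, $\ \epsilon\gg\gamma^4$ | $\epsilon d^5/l^4$ |
| III | $\gamma^2\ge r$, $\ \epsilon\le\gamma r^{3/2}$ | $d^2/(\gamma^2l)$ |
| IV | $\gamma r^{3/2}\le\epsilon\ll\gamma^4$ | $\epsilon^{2/3}d^3/(\gamma^{8/3}l^2)$ |

Table 1: The exchange between labeled and unlabeled examples, for $\sqrt d\le l\le d$.

As a guide, a cumulant of order $k$ and size $\kappa_k$ becomes usable when $u\kappa_k^2r^{k-2}$ exceeds $d$.

### 3.1 Behavior in Regions I and III

Here the imperfection does not affect the threshold. The learner uses the fourth cumulant in Region I and the third in Region III. Any perturbation large enough to cancel these cumulants lies so far out that the hints expose it directly.

### 3.2 Behavior in Region II

Mass $\epsilon$ at distance $\epsilon^{-1/4}$ can cancel the cumulants of orders three, four and five. It leaves a sixth cumulant of size $\epsilon^{-1/2}$, which gives the threshold. For example, take $t=1/2$ and $l=d^{3/4}$. The exact model needs $d^{3/2}$ unlabeled examples, while $\epsilon=1/\mathrm{polylog}(d)$ needs $d^2$.

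In [22], a worse model lowers the number of unlabeled examples worth collecting. For an efficient learner in Region II, that number grows linearly with $\epsilon$.

### 3.3 Behavior in Region IV

The perturbation can cancel the third cumulant, but only by creating a fourth cumulant of size $\gamma^{4/3}\epsilon^{-1/3}$. As $\epsilon$ rises to $\gamma^4$, this becomes comparable to the model's own negative fourth cumulant, and the two can cancel. The threshold then jumps by the factor $\epsilon/r^2$ into Region II. We locate this jump only up to a polylogarithmic factor in $\epsilon$.

We give no algorithm for $l$ below $\sqrt d\,\mathrm{polylog}(d)$, for constant $\epsilon$, or for ill-conditioned covariances.

## 4 Proof of Theorem 2.1

### 4.1 Conventions

We write $a\lesssim b$ if $a\le\lambda^{C'}b$ for an absolute constant $C'$ and all large $d$. The symbol $\tilde O(b)$ denotes a quantity of norm $\lesssim b$. We use $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm. *Negligible* means $d^{-\omega(1)}$.

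Put $\eta=\lambda^{-C_0}$. The exponents hidden in $\lesssim$ do not depend on $C_0$. We choose $C_0$ large, and then $C$ much larger. We may increase $\epsilon$ to $\max(\epsilon,d^{-3})$, which does not affect the bounds.

Every operation uses fresh examples. Steps 1–4 use polylogarithmically many batches, each of $n$ unlabeled or $h$ labeled examples. Take $h=l/\mathrm{polylog}(d)\ge\sqrt d$. In this section only, set $r=h/d$, so that $hr\ge1$. There are two cases.

- **Case U:** $\gamma\ge\lambda^C\epsilon^{1/4}$ and $\gamma^2\ge r$. Set
$$m=3,\quad q=2,\quad \Delta=\eta\gamma^{4/3}\epsilon^{-1/3},\quad n=\Big\lceil\frac d{\gamma^2r}+\frac d{\Delta^2r^2}\Big\rceil .$$
- **Case B:** all other parameters. Set
$$m=4,\quad q=4,\quad \Delta=\eta\epsilon^{-1/2},\quad n=\Big\lceil\frac d{r^2}+\frac d{\Delta^2r^4}\Big\rceil .$$

In both cases $\Delta\ge1$, and the hypothesis on $u$ supplies enough batches. Indeed, if the second alternative of the theorem holds but $\gamma^2<r$, then $\epsilon\le r^2$, so $n$ is within a polylogarithmic factor of $u_U$.

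The learner maintains a shrinking *window* $A\subset\mathbb R^d$. It samples from $\nu=P(\cdot\mid X\in A)$ by rejection. A *cut* intersects $A$ with an efficiently decidable set whose complement has negligible $F$-mass. There will be polylogarithmically many cuts, so $P(A)\ge1-2\epsilon$ and
$$\nu=F-\nu_-+\nu_+,\qquad 0\le\nu_-\le F,\quad 0\le\nu_+\le\nu, \tag{1}$$
where $\nu_\pm$ have mass at most $3\epsilon$. A later window's law is at most $(1+3\epsilon)\nu$. Hence upper bounds on covariances and nonnegative moments survive later cuts.

By Gaussian hypercontractivity, every vector-valued polynomial $\psi$ of degree at most five satisfies
$$|\psi|^2\le\lambda^6\,\mathbb E_F|\psi|^2\quad\text{outside negligible $F$-mass}. \tag{2}$$

### 4.2 Two tools

The first tool is a version of Minsker's truncated matrix mean [18].

**Lemma 4.1.** *Let $Z$ be a random symmetric matrix of size $d^{O(1)}$, with $\|\mathbb E(Z-\mathbb EZ)^2\|\le\sigma^2$ and $\|\mathbb EZ\|\le d^{O(1)}\sigma$. For $\alpha\le1/2$, one can estimate $\mathbb EZ$ within $\alpha\sigma$ from $O(\lambda^3\alpha^{-4})$ copies, with negligible failure probability.*

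*Proof.* Suppose we know $M$ with $\|\mathbb EZ-M\|\le b$, where $b\ge\sigma$. Then $W=Z-M$ has $\|\mathbb EW^2\|\le2b^2$. Set to zero the eigenvalues of $W$ exceeding $L=4b/\alpha$ in absolute value. The change lies between $-W^2/L$ and $W^2/L$, so the bias is at most $\alpha b/2$.

By the matrix Hoeffding inequality [24], the average of $\lambda^2\alpha^{-4}$ truncated copies has sampling error at most $\alpha b/2$. Thus the error improves from $b$ to $\alpha b$. Start from $M=0$ and repeat $O(\lambda)$ times. ∎

The second is a spectral filter [9] with a Schatten-norm potential, in the style of [10, 14].

**Lemma 4.2.** *Let $M(A)\succeq0$ have size at most $d^5$ and norm $d^{O(1)}$. Assume $M(A')\preceq(1+3\epsilon)M(A)$ for windows $A'\subset A$. Let $\Lambda_*\ge1$. Suppose that, whenever $\Lambda\ge\Lambda_*$ and $\|M(A)\|\le\Lambda$, we can*

*(a) estimate $M(A)$ within $\Lambda/\lambda^2$; and*

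*(b) given $U\succeq0$ of trace one, make a cut after which $\operatorname{tr}(UM(A'))\le\Lambda/\lambda$.*

*Then $O(\lambda^2)$ rounds achieve $\|M(A)\|\le\Lambda_*$.*

*Proof.* Let $p=\lceil\lambda\rceil$, so the matrix size to the power $1/p$ is at most $e^5$. Suppose the Schatten norm satisfies $\|M(A)\|_p\le\Lambda$. From the estimate $\hat M$, form
$$\bar M=(1+3\epsilon)(\hat M+\Lambda\lambda^{-2}I).$$
Then $\|\bar M\|_p\le(1+1/p)\Lambda$. Cut with $U\propto\bar M^{p-1}$, and call the new matrix $M'$.

We have $0\preceq M'\preceq\bar M$. Jensen's inequality in an eigenbasis of $M'$ gives the first step of
$$\operatorname{tr}M'^p\le\operatorname{tr}(M'\bar M^{p-1})\le\frac\Lambda\lambda\operatorname{tr}\bar M^{p-1}\le\frac{e^6}\lambda\Lambda^p\le\frac{\Lambda^p}2 .$$
Replace $\Lambda$ by $2^{-1/p}\Lambda$ and repeat. ∎

**Corollary 4.3.** *Let $\psi$ be a polynomial of degree at most five with at most $d^5$ coordinates. Suppose $|\psi|^2\le B$ on the window and $\|\mathrm{Cov}_F\psi\|\le b$, where $1\le b,B\le d^{O(1)}$. Polylogarithmically many batches of size $n$ achieve $\|\mathrm{Cov}_\nu\psi\|\lesssim b+B/n$, with failure probability $O(\lambda^2\epsilon)$.*

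*Proof.* For (a), average $\frac12(\psi(x)-\psi(x'))(\psi(x)-\psi(x'))^\top$ over $n$ independent pairs. Its matrix variance is $O(B\Lambda/n)$, so Lemma 4.1 applies when $\Lambda\ge B/n$.

For (b), draw $x_0\sim\nu$ and keep the points with
$$|U^{1/2}(\psi(x)-\psi(x_0))|^2\le4\lambda^6b.$$
Apply (2) to $U^{1/2}(\psi-\mathbb E_F\psi)$. It shows that this is a cut with probability $1-O(\epsilon)$. Afterwards $\operatorname{tr}(U\,\mathrm{Cov}\,\psi)\le4\lambda^6b$. ∎

### 4.3 Step 1: Controlling tensor powers

First cut to the ball of radius $\sqrt{8d}$ about a sample point $x_0$. This is a cut with probability $1-O(\epsilon)$. Apply Corollary 4.3 to $x-x_0$, obtaining $\|\mathrm{Cov}_\nu x\|\lesssim1$.

Now (1) and Cauchy–Schwarz give
$$|\mathbb E_\nu x-\theta_0|\lesssim\sqrt\epsilon, \tag{3}$$
and this also holds for all later windows. After subtracting a sample mean, we may assume $|\theta_0|\le1$. Cut to $|x|^2\le4d$.

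For $k\le5$,
$$\|\mathrm{Cov}_F(x^{\otimes k})\|=O(d^{\lfloor(k-1)/2\rfloor}).$$
To see this, expand $x^{\otimes k}$ into tensor products of $j$ copies of $\Sigma$, copies of $\theta_0+S\theta$, and a Wick power of the Gaussian noise. Each term has second-moment operator of norm $O(d^j)$. Each nonconstant term has $2j\le k-1$.

Corollary 4.3 therefore gives
$$V_k:=\|\mathrm{Cov}_\nu(x^{\otimes k})\|\lesssim d^{\lfloor(k-1)/2\rfloor}+d^k/n .$$
In Case B, $d/n$ is at most each of $r^2$, $\Delta r^3$ and $\Delta^2r^4$. Using $d\le h^2$, we obtain $V_1\lesssim1$ and
$$\begin{array}{lllll}
\text{B:}&V_2\lesssim hr,&V_3\lesssim h^2,&V_4\lesssim\Delta h^3,&V_5\lesssim\Delta^2h^4;\\
\text{U:}&V_2\lesssim\gamma^2h,&V_3\lesssim\Delta^2h^2.
\end{array}\tag{4}$$

We also need the uncentered norms $G_k=\|\mathbb E_\nu x^{\otimes k}(x^{\otimes k})^\top\|$. We have $G_1\lesssim1$ and $G_k\le4dG_{k-1}$, so $G_2\lesssim h^2$. In Case B,
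$$|\mathbb E_\nu x^{\otimes3}|^2=\sum_i|\mathbb E_\nu[x_ix^{\otimes2}]|^2\lesssim dV_2+d\lesssim h^2 .$$
Thus in Case B we also have $G_3\lesssim h^2$ and $G_4\lesssim h^4$.

### 4.4 Step 2: Hints

Freeze the present window for all labeled examples used in Steps 2–4. A hint is $w=h^{-1}\sum_{i\le h}S_iX_i$. Its mean $\mu$ and its covariance satisfy
$$|\mu-\theta|\lesssim\sqrt\epsilon,\qquad\|\mathrm{Cov}\,w\|\lesssim1/h,$$
by (1) and $G_1\lesssim1$. Write $s=\langle\mu,x\rangle$.

Choose $\tau\ge\lambda$, with $\tau\lesssim r^{-1/2}$, such that $\mathrm{Var}\langle w,x\rangle\le\tau^2/4$ throughout the window. For a fixed $x$, the median of $\langle w,x\rangle$ over $\lambda^2$ hints is within $\tau$ of $s$, except with probability $e^{-\Omega(\lambda^2)}$.

Keep the points for which this median is at most $2\tau$ in absolute value. By Fubini's theorem and Markov's inequality, except with negligible probability this is a cut, and
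$$s^2\lesssim1/r\quad\text{outside negligible $\nu$-mass}. \tag{5}$$
All integrands below are polynomially bounded, so we may ignore the exceptional mass.

Let $N_k=\kappa_k(\mu,\dots,\mu,\cdot,\cdot)$ be the order-$k$ cumulant tensor of $\nu$, contracted $k-2$ times. We estimate it using Good's formula [13]. Put
$$z=\sum_{j=0}^{k-1}e^{2\pi ij/k}x_j,\qquad x_j\sim\nu\text{ independent}.$$
The cumulants of $z$ of orders $1,\dots,k-1$ vanish. Hence
$$\mathbb Ez^{\otimes j}=0\quad(1\le j<k),\qquad\mathbb Ez^{\otimes k}=k\kappa_k .$$
With independent hints $w_j$, independent copies $z_i$, and bilinear inner products, the matrix
$$Z_k=\mathrm{Re}\,\frac1{kn}\sum_{i=1}^n\prod_{j=1}^{k-2}\langle w_j,z_i\rangle\,z_iz_i^\top$$
has mean $N_k$. The next lemma shows that Step 1 suffices to control the noise of the hints.

**Lemma 4.4.** *Let $k\in\{m,q+2\}$, and put $a_i=\sup_{|\xi|=1}\mathbb E|\langle\mu,z\rangle|^{2i}|\langle\xi,z\rangle|^2$. Let $\bar V_j$ be the bound listed for $V_j$ in (4). Then*
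$$\|\mathbb E(Z_k-N_k)^2\|\lesssim\frac d{n\,r^{k-2}}+\sum_{j=1}^{k-2}\frac{\bar V_{j+1}}{h^j}\,a_{k-2-j}. \tag{6}$$

*Proof.* We first show that, for $2\le j<k$, the second-moment operator of $z^{\otimes j}$ has norm $\lesssim\bar V_j$. Since $z^{\otimes j}$ is centered, this operator is its covariance.

Up to permutations and unimodular coefficients, $z^{\otimes j}$ is a sum of $O(1)$ products $\bigotimes_ix_i^{\otimes j_i}$ with $\sum_i j_i=j$. By the Efron–Stein inequality, the covariance of such a product has norm at most
$$\sum_iV_{j_i}\prod_{i'\ne i}G_{j_{i'}},\qquad V_0=0,\quad G_0=1 .$$
For $j=2$ this is $\lesssim V_2+1$. For $j\ge3$ it is $\lesssim\max_{1\le b\le j}V_bh^{j-b}$, by the bounds on $G$. Both are $\lesssim\bar V_j$ by (4). Consequently, every scalar random variable $f$ satisfies
$$|\mathbb E[fz^{\otimes j}]|^2\lesssim\bar V_j\,\mathbb E|f|^2 . \tag{7}$$

Fix a unit vector $\xi$, and decompose the variance of $Z_k\xi$ by conditioning on the hints. We have $|z|^2=O(d)$ and, by (5), $\mathbb E_w|\langle w,z\rangle|^2\lesssim1/r$. The expected conditional variance is therefore bounded by the first term of (6).

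In the conditional mean, write $w_j=\mu+g_j$ and expand. Terms containing different sets of the independent centered vectors $g_j$ are orthogonal. A term containing $j\ge1$ of them has mean square
$$\lesssim h^{-j}\,\big|\mathbb E[\langle\mu,z\rangle^{k-2-j}\langle\xi,z\rangle z^{\otimes(j+1)}]\big|^2 .$$
Apply (7). ∎

We will use $a_0\lesssim1$ and $a_i\lesssim a_{i-1}/r$. The latter follows from (5).

### 4.5 Step 3: Removing the cancellation

Apply Lemma 4.2 to $M=\mathbb E_\nu[s^qxx^\top]$. Suppose $\|M\|\le\Lambda$, where $\Lambda\ge\Delta$. Hölder's inequality gives, for unit $\xi$,
$$\mathbb E_\nu|s|^b\langle\xi,x\rangle^2\lesssim\Lambda^{b/q}\qquad(0\le b\le q). \tag{8}$$
In particular, $a_i\lesssim\Lambda^{2i/q}$ for $2i\le q$.

Expand $\xi^\top N_{q+2}\xi$ in moments. The leading term is $\xi^\top M\xi$. By (8), a moment of order $b$ occurring in the expansion is $\lesssim\Lambda^{(b-2)_+/q}$. Every other term is a product of at least two moments, so
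$$\|N_{q+2}-M\|\lesssim\Lambda^{1-1/q}.$$
The variance bound (6) for $Z_{q+2}$ becomes
$$\begin{aligned}
\text{B:}\quad&\Delta^2+ra_3+a_2+\Delta a_1+\Delta^2\lesssim\Lambda^2,\\
\text{U:}\quad&\Delta^2+\gamma^2a_1+\Delta^2\lesssim\Lambda^2 .
\end{aligned}$$
Thus Lemma 4.1 gives condition (a) whenever $\Lambda$ exceeds a sufficiently large polylogarithmic multiple of $\Delta$.

For (b), use (2) to cut to $x^\top Ux\lesssim1$. After this cut,
$$\operatorname{tr}(UM)\lesssim\mathbb E_\nu s^q\lesssim\Lambda^{1-2/q},$$
which is at most $\Lambda/\lambda$ in the same range. We conclude that
$$\|\mathbb E_\nu[s^qxx^\top]\|\lesssim\Delta,\qquad\mathbb E_\nu|s|^{q+2}\lesssim\Delta . \tag{9}$$

### 4.6 Step 4: Isolating the direction

For the current window, let $\bar x=x-\mathbb E_\nu x$ and $\bar s=\langle\mu,\bar x\rangle$. Set $\phi=\bar s$ in Case U and $\phi=\bar s^2-\mathbb E_\nu\bar s^2$ in Case B. Define
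$$H=\int\phi\,\bar x\bar x^\top d\nu_+,\qquad J_1=\int\bar s^2d\nu_+,\qquad J_2=\int\phi^2d\nu_+ .$$
By (9) and Hölder's inequality,
$$\begin{aligned}
\text{U:}\quad&J_1=J_2\lesssim(\epsilon\Delta)^{1/2},\\
\text{B:}\quad&J_1\lesssim(\epsilon^2\Delta)^{1/3},\qquad J_2\lesssim(\epsilon\Delta^2)^{1/3}.
\end{aligned}\tag{10}$$

The matrices of interest are
$$N_3=\mathbb E_\nu[\phi\,\bar x\bar x^\top]\quad\text{in Case U},\qquad N_4=\mathbb E_\nu[\phi\,\bar x\bar x^\top]-2\,\mathbb E_\nu[\bar s\bar x]\,\mathbb E_\nu[\bar s\bar x]^\top\quad\text{in Case B}.$$
Under $F$, the corresponding cumulant matrix is $\kappa_m(S)\langle\mu,\theta\rangle^{m-2}\theta\theta^\top$.

Insert (1) into these expressions. The part $\nu_-$ and the centering error (3) contribute $\tilde O(\sqrt\epsilon)$. The part $\nu_+$ contributes $H$, and changes $\mathbb E\bar s^2$ and $\mathbb E[\bar s\bar x]$ by $\tilde O(\sqrt{J_1})$. With $e=\mu/|\mu|$, we get
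$$N_m=a\,ee^\top+H+\tilde O(\sqrt\epsilon+\sqrt{J_1}). \tag{11}$$
Here $|a|\ge a_*$ for a known $a_*$, with $a_*\asymp\gamma$ in Case U and $a_*\asymp1$ in Case B.

The matrix $H$ may be large, but it is small in the two ways we need. First, Cauchy–Schwarz and (9) give
$$|He|\lesssim\sqrt{J_1\Delta}.$$
Second, given a matrix $B$, we can cut to $|B^\top x|^2\lesssim\|B\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. After that cut,
$$\|HB\|_F^2\le\Big\|\int\bar x\bar x^\top d\nu_+\Big\|\int\phi^2|B^\top\bar x|^2d\nu_+\lesssim J_2\|B\|_F^2 .$$
By (10) and the choice of $\Delta$, each of $\sqrt\epsilon$, $\sqrt{J_1\Delta}$ and $\sqrt{J_2}$ is $\lesssim\eta^{1/3}a_*$.

The variance (6) for $Z_m$ is $\lesssim\gamma^2$ in Case U, and $\lesssim1+ra_1\lesssim1$ in Case B. So Lemma 4.1 estimates $N_m$ within $\eta a_*$.

Choose $C_0$ large and put $\delta=\lambda^{-2}$. We have shown that, for any given $B$, we can make a cut and then compute a symmetric matrix
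$$W=a\,ee^\top+H',\qquad|H'e|\le\delta a_*,\qquad\|H'B\|_F\le\delta a_*\|B\|_F .$$

Start with $B_0=I$. Compute $W$ for $B_j$, and let $\Pi$ project onto its eigenvalues of absolute value at least $a_*/2$. Set $B_{j+1}=\Pi B_j$.

Since $|(W-aI)e|\le\delta a_*$, we have $|\Pi e-e|\le2\delta$. Hence $|B_je-e|\le2j\delta$.

Also $\Pi=LW$ for a matrix $L$ with $\|L\|\le2/a_*$. So $B_{j+1}$ is within $2\delta\|B_j\|_F$ of a rank-one matrix in Frobenius norm. As $\|B_{j+1}\|\le1$,
$$\|B_{j+1}\|_F\le1+2\delta\|B_j\|_F .$$
After $O(\lambda)$ rounds the Frobenius norm is at most $2$. After one more, the second singular value is at most $4\delta$. The top left singular vector $\hat e$ is then within $O(\lambda\delta)$ of $\pm e$. In particular, $|\langle\hat e,\theta\rangle|\asymp1$.

### 4.7 Step 5: The classifier

Reserve half of each sample for this step. Put $\varrho=\sqrt{\epsilon+d/u}$.

For a unit vector $\beta$ and $0\le k\le3$, average $\langle\beta,x\rangle^kx\,\mathbf 1\{|\langle\beta,x\rangle|\le\lambda\}$ over $\Theta(u/\lambda)$ fresh points from $\nu$. This estimates $\mathbb E_F[\langle\beta,x\rangle^kx]$ within $\tilde O(\varrho)$. The bias is $\tilde O(\sqrt\epsilon)$ by (1) and $G_1\lesssim1$. The sampling error is $\tilde O(\sqrt{d/u})$ by Hoeffding's inequality for vectors.

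These moments determine, to the same accuracy, both $\Gamma\beta$ for $\Gamma=\Sigma+\theta\theta^\top$, and the model's fourth cumulant contracted three times with $\beta$. Taking $\beta=\hat e$ in the latter gives an estimate of
$$\theta'=\kappa_4(S)\langle\hat e,\theta\rangle^3\theta,\qquad|\theta'|\asymp1 .$$

Iterate $\beta\leftarrow\beta-\frac12(\Gamma\beta-\theta')$ from $\beta=0$, using these estimates. Since $I/K\preceq\Gamma\preceq2I$, after $O(\lambda)$ iterations $\beta$ is within $\tilde O(\varrho)$ of $\Gamma^{-1}\theta'$. This vector is parallel to the Bayes direction $\Sigma^{-1}\theta$.

Under $F$, the projection $\langle\beta,X\rangle$ is Gaussian within each class. The class medians and quartiles in the labeled sample estimate its two means and its variance within $\tilde O(\epsilon+l^{-1/2})$. Use the resulting one-dimensional Bayes rule.

The model error of a linear rule is a smooth function of its direction and threshold. Near the optimum its Hessian is bounded in terms of $K$ alone. The excess error under $F$ is therefore $\tilde O(\varrho^2+1/l)$. Passing to $P$ adds at most $2\epsilon$. The total failure probability is $O(\lambda^2\epsilon)+d^{-\omega(1)}=o(1)$. ∎

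## 5 Proof of Theorem 2.2

### 5.1 The hard distributions

We use the hidden-direction construction of [11]. Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$, and set
$$X=Tv/\sqrt2+N(0,I-vv^\top/2),$$
where $T$ has mean $0$ and variance $1$. There are three choices of $T$, each with a scale $R\ge1$ such that $|T|=O(R)$.

**Instance 0.** Take $T=S$ and $R=1$. The model is exact.

In the other two instances, $T=bS$ with probability $1-\epsilon$, where $1/2\le b^2\le2$. Otherwise $T$ is drawn independently of $S$. The resulting distribution is $\epsilon$-imperfect.

**Instance 1,** for $\epsilon>0$ and $\gamma\le c_0\epsilon^{1/4}$. Set $R=\epsilon^{-1/4}$ and $b^2=1-\sqrt\epsilon$. Let the exceptional value of $T$ be $RV$.

For $T$ to share its first five moments with $N(0,1)$, the moments of $V$ must be
$$\big(0,\ \ 1+O(\sqrt\epsilon),\ \ O(\gamma\epsilon^{-1/4}),\ \ 2+O(\sqrt\epsilon),\ \ O(\gamma\epsilon^{1/4})\big).$$
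The symmetric law giving masses $16/45$, $25/45$, $4/45$ to the pairs $\pm\frac12$, $\pm1$, $\pm2$ has moments $(0,1,0,2,0)$. Its six weights are positive and its Vandermonde matrix is invertible. So, for small $c_0$ and $c_1$, the required $V$ exists on the same six points. Here $\mathbb E|T|^k\le O(1)^kR^{(k-4)_+}$.

**Instance 2,** for $\epsilon>0$ and $\gamma>c_0\epsilon^{1/4}$. Let $V$ be a two-point variable with mean $0$, variance $1$ and third moment $-\mathrm{sign}\,\mathbb ES^3$. Let the exceptional value be $bRV$, where
$$R^3=(1-\epsilon)|\mathbb ES^3|/\epsilon,\qquad b^{-2}=1-\epsilon+\epsilon R^2 .$$
Then $\mathbb ET^3=0$ and $R\asymp(\gamma/\epsilon)^{1/3}$. Moreover, $\gamma R$ is bounded below by a constant, and $\mathbb E|T|^k\le O(1)^k\gamma R^{k-3}$ for $k\ge4$.

In all instances $\langle v,X\rangle$ has variance one. Its squared correlation with $S$ is at least $(1-\epsilon)^2/4\ge1/5$.

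Define, for the three instances respectively,
$$\Psi(\rho)=\gamma^2\rho+\rho^2,\qquad\Psi(\rho)=\rho^4/\epsilon,\qquad\Psi(\rho)=\gamma^2R^2\rho^2 .$$
The moment–cumulant formula shows that, if $R^2\rho\le1$,
$$\kappa_k(T)^2\rho^{k-2}\le D^{O(k)}\,\Psi(\rho)\,(R^2\rho)^{(k-6)_+}\qquad(3\le k\le D). \tag{12}$$
Also $\mathbb E[|T|^k\mid Y]\le O(1)^kR^{k-1}$ for $k\ge1$. Thus, for $k\le D$,
$$|\kappa_k(T\mid Y)|,\quad|\kappa(S,\underbrace{T,\dots,T}_k)|\ \le\ D^{O(k)}R^{k-1}. \tag{13}$$

Let $\zeta=D^{-C_1}/2$, with $C_1$ chosen below, and let $\rho=r/\zeta$. We will prove the theorem's bound with $r/\zeta^2$ in place of $D^Cr$. We may assume $\rho\le\zeta$, since otherwise that bound is trivial.

For $C$ large, one of the instances satisfies
$$R^2\rho\le\zeta,\qquad(u+1)\Psi(\rho)/d\le\zeta^6 . \tag{14}$$
Instance 0 always meets the first condition. If the applicable imperfect instance also meets it, take whichever has the smaller $\Psi$. Otherwise, take Instance 0. This loses at most a factor $\zeta^{-O(1)}$ in the threshold:

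- If Instance 1 fails the first condition, then $\gamma^2\le\sqrt\epsilon<r/\zeta^2$. Hence $u_B\le\zeta^{-O(1)}d/(\gamma^2r+r^2)$.
- If Instance 2 fails it, then $R^2r>\zeta^2$. The second term of $u_U$ is of order $d/(\gamma^2R^2r^2)$, which is $O(\min\{d/(\zeta^2\gamma^2r),\,d/r^2\})$.

When $\epsilon=0$, Instance 0 alone suffices.

### 5.2 The cumulant bound

We use Theorem 2.2 of Schramm and Wein [21], in its cumulant form. Suppose one observes $\mathbf W+\mathbf Z$, where $\mathbf Z$ is standard Gaussian and independent of $(x,\mathbf W)$. Then every polynomial $f$ of degree at most $D$ in the observation satisfies
$$\frac{(\mathbb E[xf])^2}{\mathbb E f^2}\le\sum_{N=0}^D\frac{|\kappa(x,\mathbf W,\dots,\mathbf W)|^2}{N!}, \tag{15}$$
with $N$ copies of $\mathbf W$ in the joint cumulant tensor. They state this for $x$ a function of $\mathbf W$. Replacing $x$ by $\mathbb E[x\mid\mathbf W]$ changes neither side.

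Condition on the training labels. Our bound will be uniform in them, so Cauchy–Schwarz removes the conditioning.

Let $\mathbf X$ concatenate all feature vectors, including $X_0$. Since $I-vv^\top/2\succeq I/2$, the vector $\sqrt2\,\mathbf X$ has the form $\mathbf W+\mathbf Z$. Independent additive noise does not alter joint cumulants with $S_0$. It therefore suffices to bound
$$\mathcal K_N=\kappa(S_0,\mathbf X,\dots,\mathbf X),\qquad1\le N\le D.$$
The term $N=0$ vanishes.

As in [12], we condition on the latent variable $v$. By the law of total cumulance [4], $\mathcal K_N$ is a sum over partitions of its $N+1$ arguments. Each term is the joint cumulant, over $v$, of the conditional cumulants of the blocks.

Given $v$, the examples are independent. A block of $k$ data arguments therefore has conditional cumulant
$$\Big(\sum_ic_{i,k}\,e_i^{\otimes k}\Big)\otimes v^{\otimes k},\qquad c_{i,k}=2^{-k/2}\big(\kappa_k(T_i)-\mathbf 1_{k=2}\big),$$
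up to a constant tensor that drops out of the joint cumulant. Here $e_i$ indexes the examples, and $T_i$ is conditioned on its label if example $i$ is labeled. For unlabeled examples and the test point, $c_{i,1}=c_{i,2}=0$.

The block containing $S_0$ and $k_0$ data arguments contributes $c^*_{k_0}e_0^{\otimes k_0}\otimes v^{\otimes k_0}$, where $c^*_{k_0}=2^{-k_0/2}\kappa(S,T,\dots,T)$. It vanishes if $k_0=0$.

A partition whose other blocks have sizes $k_1,\dots,k_p$ thus contributes a tensor of squared norm
$$(c_{k_0}^*)^2\prod_{j=1}^p\Big(\sum_ic_{i,k_j}^2\Big)\cdot\big|\kappa(v^{\otimes k_0},\dots,v^{\otimes k_p})\big|^2 . \tag{16}$$

By the Leonov–Shiryaev formula [16], the last cumulant is a sum over partitions $\pi$ of the $N$ copies of $v$ that connect the $p+1$ groups. A block of $\pi$ of size $b$ contributes a diagonal tensor of squared norm at most $D^{O(b)}d^{1-b}$. This tensor vanishes for $b=1$.

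Hence $N-|\pi|\ge N/2$ for every contributing $\pi$. Connectedness also gives $N-|\pi|\ge p$. Since $d^{-1/2}\le\rho\le1$,
$$\big|\kappa(v^{\otimes k_0},\dots,v^{\otimes k_p})\big|^2\le D^{O(N)}d^{-\max(p,N/2)}\le D^{O(N)}\rho^{k_0}\prod_{j=1}^p\frac{\rho^{k_j-2}}d .$$

We distribute these factors over (16). By (12)–(14), each ordinary block satisfies
$$\frac{\rho^{k-2}}d\sum_ic_{i,k}^2\le D^{O(k)}\Big[\frac l{\rho d}(R^2\rho)^{k-1}+\frac{(u+1)\Psi(\rho)}d(R^2\rho)^{(k-6)_+}\Big]\le D^{O(k)}\zeta^k .$$
The block containing $S_0$ satisfies
$$(c_{k_0}^*)^2\rho^{k_0}\le D^{O(k_0)}\rho\,\zeta^{k_0-1}.$$

There are $D^{O(N)}$ partitions. It follows that
$$2^N|\mathcal K_N|^2\le D^{C_1N}\rho\,\zeta^{N-1}$$
for an absolute constant $C_1$, which we use to define $\zeta$. The sum in (15) is then at most $2D^{C_1}\rho=r/\zeta^2$. ∎
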